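# Asymptotic normality of a data-driven kernel density estimator for causal linear processes with regular centred innovations and arbitrary memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference for the marginal density $f$ of $X_t=\sum_{j\ge0}a_jZ_{t-j}$, where the i.i.d. innovations have mean zero, a finite fourth moment and a smooth density with finite Fisher information for location and scale. The coefficients are only assumed to be square summable. We prove that the kernel estimator of the centred observations, with a bandwidth computed from the sample autocovariances, has the same normal limit as in the independent case. This gives confidence intervals for $f(x)$ that are asymptotically valid uniformly over all coefficient sequences of bounded norm with $f(x)$ bounded below. The effect of dependence on their length is measured by $r_n=n^{-1}\big(\sum_{s,t\le n}\operatorname{Cov}(X_s,X_t)^2\big)^{1/2}$. Under one more smoothness condition, and if $f(x)f''(x)\ne0$, no uniformly valid interval of level above $1/2$ has length $o_P(r_n)$ at any process with a doubling spectral density.

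## 1. Introduction

Suppose that we observe $X_1,\dots,X_n$ from the process

$$X_t=\sum_{j=0}^\infty a_jZ_{t-j},\qquad a_0=1,\quad \sum_j a_j^2<\infty, \tag{1.1}$$

whose innovations $Z_t$ are i.i.d. with mean zero and finite variance. The condition $a_0=1$ is only a normalization. The usual estimator of the density $f$ of $X_1$, with kernel $K$ and bandwidth $b$, is

$$f_n(x,b)=\frac1{nb}\sum_{t=1}^nK\Big(\frac{x-X_t}{b}\Big).$$

For smooth innovations, its asymptotic normality has been proved under successively weaker conditions on $(a_j)$, beginning with Chanda [2]. Hallin and Tran [6] required $a_j=O(j^{-\beta})$ with $\beta>4$ and restricted the bandwidth. The note [14] reached $\beta>2$ for all bandwidths with $b_n\to0$ and $nb_n\to\infty$. Wu and Mielniczuk [13] needed only $\sum|a_j|<\infty$ and a Lipschitz innovation density.

Long memory changes the rate (Hall and Hart [4]). For regularly varying coefficients, the classical limit persists if the bandwidth is small enough relative to the memory, and other limits appear otherwise [13]. Cyclical memory is treated in [12]. To apply these theorems one has to know something about the dependence. Some structure is certainly needed, since Adams and Nobel [1] showed that no density estimator is consistent for all ergodic processes.

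We show here that, for sufficiently regular centred innovations, *nothing has to be known about the coefficients*. Two changes to the estimator are needed. First, we subtract the sample mean $\bar X$, although the true mean is known:

$$\tilde f_n(x,b)=f_n(x+\bar X,b).$$

Second, we let the data limit the bandwidth. Put $\gamma_k=EX_0X_k$, $\hat\gamma_k=n^{-1}\sum_{t=1}^{n-|k|}X_tX_{t+|k|}$ (with no centring), and

$$r_n^2=\frac1{n^2}\sum_{s,t=1}^n\gamma_{s-t}^2,\qquad R_n^2=\frac1n\sum_{|k|<n}\hat\gamma_k^2 .$$

If $h_n$ is the bandwidth one would use for independent data, take

$$b_n=\min\Big\{h_n,\ \frac1{nR_n^2\log(2+1/R_n)}\Big\}. \tag{1.2}$$

Assume (A.1)–(A.3) below, $nh_n\to\infty$ and $h_n\log n\to0$. Then $\tilde f_n(x,b_n)$ has the classical normal limit for every sequence $(a_j)$ in (1.1). A variant of (1.2) gives confidence intervals whose coverage is uniform in the coefficients (Theorem 2.3). Under mild further conditions, the term $r_n$ in their length cannot be avoided by any method (Theorem 2.4).

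For example, a FARIMA process with memory parameter $d\in(1/4,1/2)$ has $r_n\asymp n^{2d-1}$. The error of $f_n$ contains a term of the larger order $n^{d-1/2}$ whenever $f'(x)\ne0$.

Our conditions on the innovations are stronger than those of [13], from which we take the decomposition into a martingale and a smooth remainder. Lemma 3.3 is a version, for arbitrary coefficients, of the first-order reduction principle of Ho and Hsing [7]. For regularly varying coefficients, the gain from subtracting $\bar X$ is known for empirical processes; see Kulik [9]. Both the centre and the width of our window depend on the whole sample. We deal with this by a change of measure and an initial enlargement of the filtration, in the sense of Jacod [8].

## 2. Assumptions and main results

The innovation law is fixed. Its characteristic function is $\varphi$ and its density is $g$. The coefficients, and hence $f$, may depend on $n$. The constant $\kappa$ does not.

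**(A.1)** $K$ is Lipschitz and compactly supported, and $\int K=1$. It may take negative values.

**(A.2)** $EZ_1=0$, $EZ_1^4<\infty$ and $\int u^2|\varphi(u)|\,du<\infty$.

**(A.3)** $\int(1+z^2)\,g'(z)^2/g(z)\,dz<\infty$.

**(A.4)** $a_0=1$ and $\sum a_j^2\le\kappa$.

**(A.5)** $b_n=\psi_n(R_n)$, where the $\psi_n$ are positive nonrandom functions with $|\log(\psi_n(r)/\psi_n(r'))|\le\kappa|\log(r/r')|$.

**(A.6)** $b_n\log n\to0$, $nb_n\to\infty$ and $nb_nR_n^2\to0$ in probability.

The last assumption serves only to remove the bias.

**(A.7)** For some integer $\nu\ge2$ we have $\int|u|^\nu|\varphi(u)|\,du<\infty$, the moments of $K$ of orders $1,\dots,\nu-1$ vanish, $nh_n\to\infty$ and $nh_n^{2\nu+1}\to0$.

Normal and logistic laws, and Student laws with more than four degrees of freedom, satisfy all our conditions on the innovations. Write $f_b(x)=\int K(y)f(x-by)\,dy$.

**Theorem 2.1.** *Assume (A.1)–(A.6), and let $x_1,\dots,x_p$ be distinct. Then the Prokhorov distance between the law of*

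$$(nb_n)^{1/2}\big(\tilde f_n(x_i,b_n)-f_{b_n}(x_i)\big)_{i\le p}$$

*and the centred normal law with covariance $\operatorname{diag}\big(f(x_i)\int K^2\big)$ tends to zero.*

Let $z_\alpha$ be the standard normal quantile of order $1-\alpha/2$, and consider the interval

$$\tilde f_n(x,b_n)\pm z_\alpha\Big(\frac{|\tilde f_n(x,b_n)|\int K^2}{nb_n}\Big)^{1/2}. \tag{2.1}$$

**Corollary 2.2.** *Assume (A.1)–(A.3), $nh_n\to\infty$ and $h_n\log n\to0$, and define $b_n$ by (1.2). For every fixed sequence $(a_j)$ as in (1.1):*

(i) *the conclusion of Theorem 2.1 holds;*

(ii) *if $\sum\gamma_k^2<\infty$, then $P(b_n=h_n)\to1$;*

(iii) *if (A.7) holds and $f(x)>0$, then (2.1) contains $f(x)$ with probability tending to $1-\alpha$, and its length tends to zero in probability.*

Fix $x$. Call intervals $C_n=C_n(X_1,\dots,X_n)$ *honest* if, for every $\kappa$,

$$\liminf_{n\to\infty}\ \inf P\big(f(x)\in C_n\big)\ge1-\alpha,$$

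where the infimum is over all $(a_j)$ satisfying (A.4) and $f(x)\ge1/\kappa$.

**Theorem 2.3.** *Assume (A.1)–(A.3) and (A.7). Let $\omega_n\to\infty$ and $b_n=\min\{h_n,(n\omega_n^2R_n^2)^{-1}\}$. Let $C_n$ be the interval (2.1) if $\omega_n^2R_n\le1$, and $[0,\infty)$ otherwise. Then $C_n$ is honest. For a fixed process with $f(x)>0$ and $\omega_n^2r_n\to0$, its coverage tends to $1-\alpha$ and its length is*

$$|C_n|=O_P\big((nh_n)^{-1/2}+\omega_nr_n\big).$$

Here $\omega_n$ may grow as slowly as we like. For the converse, let $S(\lambda)=|\sum a_je^{ij\lambda}|^2$. We call $S$ *doubling* if $\int_{2I}S\le C\int_IS$ for all arcs $I$, where $2I$ is the concentric arc of twice the length. FARIMA and Gegenbauer processes have this property.

**Theorem 2.4.** *Assume (A.2), (A.3) and $\int(g'')^2/g<\infty$. Fix $(a_j)$ with $f(x)>0$ and $f''(x)\ne0$. Suppose that either*

(i) *$S$ is doubling, and $\rho_n=r_n$; or*

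(ii) *$S^{-\delta}$ is integrable for some $\delta>0$, and $\rho_n=r_n(\log n)^{-1/2}$.*

*Then all honest intervals $C_n$, even those that use knowledge of $g$, satisfy at this process*

$$\lim_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}P\big(|C_n|\ge\varepsilon\rho_n\big)\ge1-2\alpha.$$

## 3. Auxiliary results and proofs

Throughout, (A.2)–(A.4) hold, $n\ge2$, and we rescale so that $EZ_1^2=1$. Constants $C,c>0$ do not depend on $n$. Up to Lemma 3.6 they depend on $(a_j)$ only through $\kappa$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

Let $\Gamma$ be the covariance matrix of $(X_1,\dots,X_n)$. Then $\|\Gamma\|_{HS}=nr_n$ and $n^{-1/2}\le r_n\le\kappa$. Put $Y_t=X_t-Z_t$. By (A.2), the functions $g,g',g''$ are continuous and vanish at infinity. Since $f(y)=Eg(y-Y_1)$, the functions $f,f',f''$ are continuous and bounded by $C$.

Put $\ell=g'/g$ on $\{g>0\}$, and note that $g'=0$ elsewhere. If $U$ is a finite vector of innovations, the derivative of its density in direction $w$ has $L^1$ norm $E|\sum w_k\ell(Z_k)|\le C|w|$. Hence, for bounded Borel $\Psi$,

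$$|E\Psi(U+w)-E\Psi(U)|\le C\|\Psi\|_\infty|w|. \tag{3.1}$$

**Lemma 3.1.** *We have*

$$ER_n^2\le Cr_n^2,\qquad P(R_n\le\varepsilon r_n)\le C\varepsilon^{1/2},\qquad E\bar X^2\le r_n .$$

*Moreover, for fixed $(Z_k)_{k\le0}$, the variable $N=(R_n/r_n)^{1/2}$ is a convex $1$-Lipschitz function of $(Z_1,\dots,Z_n)$. It is differentiable except where $X_1=\dots=X_n=0$.*

Proof. Put $J(\lambda)=\sum_{t=1}^nX_te^{it\lambda}$ and $v(\lambda)=E|J(\lambda)|^2$. By Parseval's identity,

$$R_n^2=\frac1{2\pi n^3}\int_{-\pi}^\pi|J|^4,\qquad \bar r^2:=\frac1{2\pi n^3}\int_{-\pi}^\pi v^2=\frac1n\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)^2\gamma_k^2\le r_n^2 .$$

The number $nr_n$ is the norm of $\sum_{t\le n}X_t\otimes X_t$ in $L^2\otimes L^2$, so it is subadditive in $n$. It is also increasing. With $m=\lceil n/2\rceil$ this gives

$$n^2r_n^2\le4m^2r_m^2\le4n\sum_{|k|<m}\gamma_k^2\le16n^2\bar r^2 .$$

As $J(\lambda)$ is a linear form in the innovations, $E|J|^4\le Cv^2$. This proves the first bound.

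For a real linear form $\sum c_kZ_k$, apply (3.1) to the indicator of a half-space. Shift finitely many coordinates that carry at least half of $|c|^2$, and condition on the others. This gives $P(|\sum c_kZ_k|\le y)\le Cy/|c|$. Applied to the real or imaginary part of $J$, it yields $P(|J(\lambda)|^2\le6\varepsilon v(\lambda))\le C\varepsilon^{1/2}$.

By Markov's inequality, outside an event of probability $C\varepsilon^{1/2}$ the set $\{|J|^2>6\varepsilon v\}$ carries at least half of $\int v^2$. In that case $R_n^2\ge18\varepsilon^2\bar r^2>\varepsilon^2r_n^2$, which proves the second bound. The third is the Cauchy–Schwarz inequality for $n^{-2}\sum\gamma_{s-t}$.

Finally, $R_n^{1/2}$ is a norm of $X=(X_1,\dots,X_n)$, smooth away from zero. It is at most $n^{-1/2}|X|$, because $\max|J|^2\le n|X|^2$. The linear map from the innovations to $X$ has norm at most $\|\Gamma\|_{HS}^{1/2}=(nr_n)^{1/2}$. The claims about $N$ follow. ∎

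Put $\tilde a_j=a_j$ for $j\ge1$ and $\tilde a_j=0$ otherwise. The next lemma is a variant of the Efron–Stein inequality [3].

**Lemma 3.2.** *For real $u$ and complex $\eta,c_1,\dots,c_n$, let*

$$F=\sum_tc_t(e^{iuY_t}-iu\eta Y_t),\qquad V_k=\sum_tc_t\tilde a_{t-k}(e^{iuY_t}-\eta).$$

*Then $E|F-EF|^2\le2u^2\sum_kE|V_k|^2+Cu^2|c|^2$.*

Proof. Let $T\subset\mathbb Z$ contain each integer independently with probability $\theta$, independently of the innovations. Write $E_B$ for conditional expectation given $(Z_l)_{l\in B}$, and put $\delta_k=E_{T\cup\{k\}}F-E_{T\setminus\{k\}}F$. If $F=\sum_BF_B$ is the Hoeffding decomposition, then $E|\delta_k|^2=\sum_{B\ni k}\theta^{|B|-1}E|F_B|^2$. Therefore

$$E|F-EF|^2=\int_0^1\sum_kE|\delta_k|^2\,d\theta. \tag{3.2}$$

Define $\varrho$ by $e^{ivz}-\varphi(v)=ivz\varphi(v)+\varrho(v,z)$. Taylor's formula for $|v|\le1$ and the trivial bound for $|v|>1$ give

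$$|\varrho(v,z)|\le C(1+z^2)|v|\min(1,|v|).$$

With $y_{tk}=E_{T\setminus\{k\}}\exp\{iu(Y_t-\tilde a_{t-k}Z_k)\}$ we have

$$\delta_k=iuZ_kE_{T\setminus\{k\}}V_k+\sum_tc_ty_{tk}\,\varrho(u\tilde a_{t-k},Z_k). \tag{3.3}$$

The first term has second moment at most $u^2E|V_k|^2$.

For the second term, put $D=\sum_j\min(1,u^2\tilde a_j^2)$ and $w_j=|u\tilde a_j|\min(1,|u\tilde a_j|)$. Then $(\sum w_j)^2\le\kappa u^2D$. Since $Z_1$ has a density, $1-|\varphi(v)|^2\ge c\min(1,v^2)$. Thus

$$E|y_{tk}|^2=\prod_{l\ne k}\big(\theta+(1-\theta)|\varphi(u\tilde a_{t-l})|^2\big)\le Ce^{-c(1-\theta)D}.$$

Also $y_{tk}$ is independent of $Z_k$. By the inequalities of Minkowski and Young, the second moments of the last term in (3.3) sum over $k$ to at most

$$Ce^{-c(1-\theta)D}\sum_k\Big(\sum_t|c_t|w_{t-k}\Big)^2\le Cu^2|c|^2De^{-c(1-\theta)D}.$$

Integration over $\theta$ in (3.2) completes the proof. ∎

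**Lemma 3.3.** *Let $H_n(y)=n^{-1}\sum_{t=1}^ng(y-Y_t)$. Then*

$$E\sup_y|H_n(y+\bar X)-f(y)|\le Cr_n .$$

Proof. Let $\Lambda$ be the covariance matrix of $(Y_1,\dots,Y_n)$. As quadratic forms $\Lambda\le2\Gamma+2\,\mathrm{Id}$, so $\|\Lambda\|_{HS}\le4nr_n$.

Apply Lemma 3.2 with $c_t=1/n$ and $\eta=Ee^{iuY_1}$, and call the resulting variable $F(u)$. Each $V_k$ is now centred. We can therefore bound it by the same lemma, with $\eta=0$ and $c_t=\tilde a_{t-k}/n$:

$$\sum_kE|V_k|^2\le\frac{2u^2}{n^2}E\sum_{k,l}\Big|\sum_t\tilde a_{t-k}\tilde a_{t-l}e^{iuY_t}\Big|^2+\frac{Cu^2}n .$$

The sum over $k,l$ equals $\sum_{s,t}\Lambda_{st}^2e^{iu(Y_s-Y_t)}$, which is at most $\|\Lambda\|_{HS}^2$. Hence $E|F(u)-EF(u)|^2\le C(u^2+u^4)r_n^2$.

Let $\bar Y$ and $\bar Z$ denote sample means. Fourier inversion gives

$$H_n(y)-f(y)+\bar Yf'(y)=\frac1{2\pi}\int e^{-iuy}\varphi(u)\big(F(u)-EF(u)\big)\,du .$$

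By (A.2), the supremum of the modulus of this function has expectation at most $Cr_n$. Evaluate the function at $y+\bar X$. Since $\bar X=\bar Y+\bar Z$,

$$|f(y+\bar X)-\bar Yf'(y+\bar X)-f(y)|\le C(\bar X^2+|\bar Z|).$$

The right side has expectation at most $Cr_n$ by Lemma 3.1. ∎

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz. Define

$$G=1+\chi(N),\qquad dQ=\frac G{EG}\,dP,\qquad \mathcal G_t=\sigma(\bar X;\ Z_k,\ k\le t).$$

**Lemma 3.4.** *For $1\le t<n$, the conditional law of $Z_t$ given $\mathcal G_{t-1}$ under $Q$ has a density $g_t$. With $C$ depending also on $\chi$,*

$$\sum_{t<n}E_Q\|g_t-g\|_\infty\le C(n\log n)^{1/2}.$$

Proof. For $1\le k\le n$, the coefficient of $Z_k$ in $L=n\bar X$ is $c_k=a_0+\dots+a_{n-k}$. Put $\tau_t^2=\sum_{k=t+1}^nc_k^2$. Since $c_n=1$, we have $\tau_t\ge1$ and $|c_t|\le|c_{t+1}|+\kappa^{1/2}\le C\tau_t$. It follows that $c_t^2/\tau_t^2\le C\log(\tau_{t-1}^2/\tau_t^2)$. As $\tau_0^2\le\kappa n^2$, the Cauchy–Schwarz inequality gives

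$$\sum_{t<n}|c_t|/\tau_t\le C(n\log n)^{1/2}. \tag{3.4}$$

Fix $t$ and the past $(Z_k)_{k<t}$. Regard $G$ and $L$ as functions of $z=Z_t$ and $U=(Z_{t+1},\dots,Z_n)$. The measure $B\mapsto E[G(z,U)\mathbf 1\{L(z,U)\in B\}]$ has the density

$$m(z,y)=E\big[G(z,Z_{t+1},\dots,Z_{n-1},\zeta)\,g(\zeta)\big],$$

where $\zeta$ is the value of $Z_n$ that makes $L=y$. This density is bounded and Lipschitz in $z$.

Put $\bar m(y)=\int g(z)m(z,y)\,dz$. Bayes' formula gives $g_t(z)=g(z)m(z,L)/\bar m(L)$. Bounding the supremum over $z$ of $g\,|m-\bar m|$ by the integral of the absolute derivative, we get

$$E_Q\|g_t-g\|_\infty\le E\iint\Big(|g'(z)|\,|m(z,y)-\bar m(y)|+g(z)|\partial_zm(z,y)|\Big)dz\,dy, \tag{3.5}$$

where the outer expectation is over the past.

Next we claim that

$$\int|m(z,y)-m(z',y)|\,dy\le E|G(z,U)-G(z',U)|+C|z-z'|\,|c_t|/\tau_t. \tag{3.6}$$

Indeed, $L(z,U)=L(z',U+w)$ for $w=(z-z')c_t\tau_t^{-2}(c_{t+1},\dots,c_n)$. Let $|h|\le1$. In $E[G(z,U)h(L(z,U))]$, replace $G(z,U)$ first by $G(z',U)$ and then by $G(z',U+w)$. The first replacement costs at most the first term of (3.6), and the second at most $C|w|$. Then remove the shift $w$ by (3.1), at cost $C|w|$. This proves (3.6).

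Let $Z_t'$ be an independent copy of $Z_t$, and let a prime indicate that it replaces $Z_t$. By convexity,

$$|G-G'|\le C|Z_t-Z_t'|\,\big(|\partial_tN|+|(\partial_tN)'|\big),$$

where $\partial_t$ is the derivative in $Z_t$. Apply (3.6) to the first term of (3.5), and use the exchangeability of $Z_t$ and $Z_t'$. For the second term, divide (3.6) by $|z-z'|$ and let $z'\to z$, using Fatou's lemma and dominated convergence. We obtain

$$E_Q\|g_t-g\|_\infty\le CE\big[\xi_t\,(|\partial_tN|+|c_t|/\tau_t)\big],\qquad \xi_t=1+\big(|\ell(Z_t)|+|\ell(Z_t')|\big)|Z_t-Z_t'|.$$

By (A.3), $E\xi_t^2\le C$. By Lemma 3.1, $\sum_t|\partial_tN|^2\le1$. Hence $\sum_tE\xi_t|\partial_tN|\le Cn^{1/2}$, and (3.4) finishes the proof. ∎

Write $T_n(b)=(nb)^{1/2}\big(\tilde f_n(x_i,b)-f_b(x_i)\big)_{i\le p}$.

**Lemma 3.5.** *Assume (A.1). Let $b=b(n)$ be nonrandom, with $b\log n\to0$, $nb\to\infty$ and $nbr_n^2\to0$. Suppose that $f(x_i)\int K^2\to\sigma_i^2$, and let $\zeta\sim\mathcal N(0,\operatorname{diag}(\sigma_i^2))$. Then:*

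(i) *for every Lipschitz $\chi:\mathbb R\to[0,1]$ and bounded continuous $h$,*

$$E[\chi(N)h(T_n(b))]-E\chi(N)\,Eh(\zeta)\to0;$$

(ii) *for $A,\delta>0$, with the supremum taken over $|s|,|s'|\le A$ and $|s-s'|\le\delta$,*

$$\limsup_nE\sup|T_n(e^sb)-T_n(e^{s'}b)|\le C(A\delta)^{1/2}.$$

Proof. Put $\tilde H(y)=n^{-1}\sum_{t<n}g_t(y+\bar X-Y_t)$. As $Q\le2P$, Lemmas 3.3 and 3.4 give

$$E_Q\|\tilde H-f\|_\infty\le C\big(r_n+(\log n/n)^{1/2}\big)=o\big((nb)^{-1/2}\big). \tag{3.7}$$

The variables $K_{ti}=K((x_i+\bar X-X_t)/b)$ are adapted to $(\mathcal G_t)$, and

$$\frac1{nb}\sum_{t<n}E_Q(K_{ti}\mid\mathcal G_{t-1})=\int K(y)\tilde H(x_i-by)\,dy. \tag{3.8}$$

The same identity holds for every bounded kernel with compact support. Let $M_n(b)$ be the vector with coordinates $(nb)^{-1/2}\sum_{t<n}\big(K_{ti}-E_Q(K_{ti}\mid\mathcal G_{t-1})\big)$. Then

$$|T_n(b)-M_n(b)|\le C(nb)^{1/2}\|\tilde H-f\|_\infty+C(nb)^{-1/2}, \tag{3.9}$$

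and the right side tends to zero in $L^1(Q)$.

(i) The martingale increments of $M_n(b)$ are bounded by $C(nb)^{-1/2}\to0$. For small $b$ we have $K_{ti}K_{tj}=0$ when $i\ne j$. By (3.7), and (3.8) for $K^2$,

$$\frac1{nb}\sum_{t<n}E_Q(K_{ti}^2\mid\mathcal G_{t-1})\to\sigma_i^2$$

in probability. With $e_t=\|g_t-g\|_\infty$, we have $|E_Q(K_{ti}\mid\mathcal G_{t-1})|\le C\min\{1,b(1+e_t)\}$. The sum of the squares of these conditional means, divided by $nb$, is therefore at most $C(b+n^{-1}\sum e_t)$. This tends to zero in $L^1(Q)$.

The martingale central limit theorem [5, Corollary 3.1] applies; its nesting condition is not needed when the limiting variance is constant. With the Cramér–Wold device and (3.9), it gives $E_Qh(T_n(b))\to Eh(\zeta)$. Multiply by $EG$ and subtract the same relation for $\chi=0$.

(ii) Take $\chi=0$, so that $Q=P$. By (3.9) it suffices to treat $M_n$. The function $s\mapsto M_n(e^sb)$ is absolutely continuous. Its derivative is a martingale sum of the same form, with the bounded, compactly supported kernel $-K(y)/2-yK'(y)$. By (3.7) and (3.8), this derivative has second moment at most $C$. The Cauchy–Schwarz inequality on $[-A,A]$ gives the claim. ∎

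Two more lemmas are needed for Theorem 2.4.

**Lemma 3.6.** *Suppose that $\int(g'')^2/g<\infty$, and fix $n$. Let $(W_t)$ be a centred stationary Gaussian sequence with a spectral density, independent of the innovations. Let $\Delta$ be the covariance matrix of $W=(W_1,\dots,W_n)$. Then:*

(i) *the total variation distance between the laws of $X=(X_1,\dots,X_n)$ and $X+W$ is at most $C\|\Gamma^{-1/2}\Delta\Gamma^{-1/2}\|_{HS}$;*

(ii) *there is a sequence of processes (1.1), with the same innovation law, whose first $n$ terms converge to $X+W$ in total variation. Their variances, and their densities at $x$, converge to those of $X_1+W_1$.*

Proof. (i) Write $X=AZ$, so that $AA^{\top}=\Gamma$. This matrix is invertible because $a_0=1$. Put $B=A^\top\Gamma^{-1}\Delta\Gamma^{-1}A$. Then $ABA^\top=\Delta$ and $\|B\|_{HS}=\|\Gamma^{-1/2}\Delta\Gamma^{-1/2}\|_{HS}$. For smooth, compactly supported $h$ with $|h|\le1$,

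$$Eh(X+W)-Eh(X)=\frac12\int_0^1E\operatorname{tr}\big(\Delta\nabla^2h(X+\theta^{1/2}W)\big)\,d\theta .$$

The trace is the bounded limit, as $m\to\infty$, of $\sum_{k,l>-m}B_{kl}\,\partial_k\partial_l[h(AZ+\theta^{1/2}W)]$. Integrating by parts twice bounds the expectation of this finite sum in modulus by

$$E\Big|\sum_{k\ne l}B_{kl}\,\ell(Z_k)\ell(Z_l)+\sum_kB_{kk}\frac{g''}g(Z_k)\Big|\le C\|B\|_{HS}.$$

The last inequality holds because $\ell(Z_k)$ and $(g''/g)(Z_k)$ are centred and square integrable.

(ii) For an integer $q$, let $\delta_l$ be the spectral mass of $(W_t)$ on the arc of length $2\pi/q$ centred at $2\pi l/q$. Define the real numbers

$$d_j=q^{-1}\sum_{l=0}^{q-1}\delta_l^{1/2}e^{2\pi ijl/q}\quad\text{for }q^2<j\le2q^2,$$

and put $d_j=0$ otherwise. As $q\to\infty$, we have $\max|d_j|=O(q^{-1/2})$. For each fixed $k$,

$$\sum_jd_jd_{j+k}=\sum_l\delta_le^{2\pi ikl/q}+O(1/q)\to EW_0W_k .$$

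By Lindeberg's theorem, $W^{(q)}=(\sum_jd_jZ_{t-j})_{t\le n}$ converges in law to $W$.

Write $X=X^++X^-$, where $X^+$ collects the terms with $Z_1,\dots,Z_n$. The vector $W^{(q)}$ involves only innovations before time $n-q^2$. Hence $X^-+W^{(q)}$ converges in law to $X^-+W$, and for large $q$ it is independent of $X^+$. Since $X^+$ has a bounded continuous density, the densities of $X+W^{(q)}$ converge pointwise. By Scheffé's theorem they converge in $L^1$. The densities of the first coordinate converge pointwise for the same reason. Finally, $\sum a_jd_j\to0$. Thus the coefficients $a_j+d_j$ have the required properties. ∎

**Lemma 3.7.** *Fix $(a_j)$, and let $\rho_n$ be as in case (i) or (ii) of Theorem 2.4. For large $n$ and every $\varepsilon>0$ there is a sequence $(W_t)$ as in Lemma 3.6 with*

$$EW_1^2=\varepsilon\rho_n,\qquad\|\Gamma^{-1/2}\Delta\Gamma^{-1/2}\|_{HS}\le C\varepsilon .$$

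Proof. Let $\mu(d\lambda)=S(\lambda)\,d\lambda/2\pi$. Let $I_l$ be the arc of length $2\pi/n$ centred at $2\pi l/n$, and put $w_l=\mu(I_l)$. The function $D_n(\lambda)=n^{-1}\sum_{t=1}^ne^{it\lambda}$ satisfies $|D_n(\lambda)|\le C/(1+n|\lambda|)$, with distances measured on the circle. Hence

$$r_n^2=\iint|D_n(\lambda-\lambda')|^2\mu(d\lambda)\mu(d\lambda')\le C|w|^2 .$$

Put $e(\lambda)=(e^{it\lambda})_{t\le n}$ and

$$P_l=\Gamma^{-1/2}\Big(\int_{I_l}e(\lambda)e(\lambda)^*\mu(d\lambda)\Big)\Gamma^{-1/2}.$$

These matrices are nonnegative definite and sum to the identity. Let the spectral measure of $(W_t)$ equal $\beta_l\mu$ on $I_l$, where $\beta_l=\varepsilon\rho_nw_l/|w|^2$. This measure is symmetric and has mass $\varepsilon\rho_n$. Since $\operatorname{tr}(P_lP_{l'})\ge0$,

$$\|\Gamma^{-1/2}\Delta\Gamma^{-1/2}\|_{HS}^2=\sum_{l,l'}\beta_l\beta_{l'}\operatorname{tr}(P_lP_{l'})\le\sum_l\beta_l^2\operatorname{tr}P_l\le C\varepsilon^2\frac{\rho_n^2}{r_n^2}\max_l\operatorname{tr}P_l .$$

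It remains to show that $\operatorname{tr}P_l\le C$ in case (i) and $\operatorname{tr}P_l\le C\log n$ in case (ii). Below, $T(\lambda)=\sum_{t=1}^nc_te^{it\lambda}$.

(i) We use the standard estimate of the Christoffel function of a doubling weight (cf. [11]), and include its proof. Choose an integer $q\ge1$ with $\mu(2I)\le2^q\mu(I)$ for all arcs, and fix $\lambda\in I_l$. Let $\theta_0$ maximize the modulus of $T(\theta)D_n(\theta-\lambda)^q$. By Bernstein's inequality, this modulus is at least $|T(\lambda)|/2$ on the arc $J$ of radius $1/(2(q+1)n)$ around $\theta_0$. Hence $|T|\ge c|T(\lambda)|(1+n|\theta_0-\lambda|)^q$ on $J$.

Doubling gives $w_l\le C(1+n|\theta_0-\lambda|)^q\mu(J)$, and so $\int|T|^2d\mu\ge cw_l|T(\lambda)|^2$. As this holds for all $T$, we have $e(\lambda)^*\Gamma^{-1}e(\lambda)\le C/w_l$. Integrating over $I_l$ gives $\operatorname{tr}P_l\le C$.

(ii) If $\eta$ is a sufficiently small constant times $n^{-1/\delta}$, the set $\{S<\eta\}$ has Lebesgue measure at most $\pi/n$. Since $|T|^2\le n|c|^2$, it follows that $\int|T|^2d\mu\ge\eta|c|^2/2$.

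Let $q=\lceil\log n\rceil$. If $T$ has a zero of order at least $q$ at the centre of $I_l$, Taylor's formula gives $|T|\le\pi^qn^{1/2}|c|/q!$ on $I_l$. For large $n$ such $T$ satisfy $\int_{I_l}|T|^2d\mu\le n^{-1}\int|T|^2d\mu$. They form a subspace of codimension at most $q$. Thus at most $q$ eigenvalues of $P_l$ exceed $1/n$, and none exceeds $1$. Hence $\operatorname{tr}P_l\le q+1$. ∎

**Proof of Theorem 2.1.** By passing to subsequences we may assume that each $f(x_i)$ converges. Let $\zeta$ be as in Lemma 3.5. By Lemma 3.1, $\log N$ is bounded in probability. By (A.5), so is $\log(b_n/b)$ for the nonrandom bandwidth $b=\psi_n(r_n)$. Therefore (A.6) implies that $b$ satisfies the hypotheses of Lemma 3.5.

Let $h$ be bounded and Lipschitz. Given $\varepsilon>0$, choose $B$ such that $P(|\log N|>B)\le\varepsilon$ for all $n$. Given $\delta\in(0,1)$, choose finitely many Lipschitz functions $\chi_l\ge0$ whose sum is at most $1$ and equals $1$ on $[e^{-B},e^B]$. Take $\chi_l$ supported in $[e^{-\delta}N_l,e^\delta N_l]$, where $|\log N_l|\le B$.

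Put $b^{(l)}=\psi_n(N_l^2r_n)$. When $\chi_l(N)>0$, we have $|\log(b_n/b^{(l)})|\le2\kappa\delta$, and both bandwidths are within a factor $e^{2\kappa(B+1)}$ of $b$. By Lemma 3.5(ii),

$$\limsup_n\Big|Eh(T_n(b_n))-\sum_lE\big[\chi_l(N)h(T_n(b^{(l)}))\big]\Big|\le C\varepsilon+C\big((B+1)\delta\big)^{1/2}.$$

By Lemma 3.5(i), applied to each $b^{(l)}$, the sum differs from $Eh(\zeta)$ by at most $C\varepsilon+o(1)$. Let $\delta\to0$ and then $\varepsilon\to0$. ∎

**Proof of Corollary 2.2.** For fixed coefficients $\gamma_k\to0$. Hence $r_n\to0$, and $R_n\to0$ in probability. The bandwidth (1.2) therefore satisfies (A.5) and (A.6), which proves (i).

If $\sum\gamma_k^2<\infty$, Lemma 3.1 gives $nR_n^2\log(2+1/R_n)=O_P(\log n)$. As $h_n\log n\to0$, this proves (ii).

Under (A.7) we have $\|f^{(\nu)}\|_\infty\le\|g^{(\nu)}\|_\infty$. Consequently, uniformly in the coefficients,

$$\sup_{b\le h_n}(nb)^{1/2}|f_b(x)-f(x)|\le C(nh_n^{2\nu+1})^{1/2}\to0. \tag{3.10}$$

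Now (iii) follows from (i) and Slutsky's lemma. ∎

**Proof of Theorem 2.3.** Take any sequence of processes satisfying (A.4) and $f(x)\ge1/\kappa$. Passing to a subsequence, assume that $\omega_n^2r_n$ has a limit in $[0,\infty]$.

If the limit is infinite, Lemma 3.1 shows that $C_n=[0,\infty)$ with probability tending to one. If it is finite, then $\omega_nR_n\to0$ in probability, so $nb_n\to\infty$ in probability. Also $nb_nR_n^2\le\omega_n^{-2}$ and $b_n\log n\le h_n\log n\to0$. By Theorem 2.1 and (3.10), the coverage of (2.1) tends to $1-\alpha$. Replacing (2.1) by $[0,\infty)$ on an event cannot lower the coverage. This proves honesty.

If $\omega_n^2r_n\to0$, that event has probability tending to zero. The bound on the length then follows from $(nb_n)^{-1/2}=\max\{(nh_n)^{-1/2},\omega_nR_n\}$ and Lemma 3.1. ∎

**Proof of Theorem 2.4.** Fix $\varepsilon>0$ and take $(W_t)$ from Lemma 3.7. Since $f''$ is bounded and continuous and $\rho_n\to0$, the density of $X_1+W_1$ at $x$ is

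$$Ef(x-W_1)=f(x)+\tfrac12\varepsilon\rho_n\big(f''(x)+o(1)\big).$$

By Lemma 3.6, for each large $n$ there is a process of the form (1.1) whose density $f^*$ satisfies $|f^*(x)-f(x)|\ge\varepsilon\rho_n|f''(x)|/4$, and whose first $n$ terms are within $C\varepsilon+1/n$ of $X$ in total variation. These processes can be chosen to satisfy (A.4) and $f^*(x)\ge1/\kappa$ with a single $\kappa$.

Apply honesty to both processes. Under the original one, $C_n$ contains both $f(x)$ and $f^*(x)$ with probability at least $1-2\alpha-C\varepsilon-o(1)$. On this event $|C_n|\ge\varepsilon\rho_n|f''(x)|/4$. Let $\varepsilon\to0$. ∎

**Remark.** Under the hypotheses of Theorems 2.3 and 2.4(i), the upper and lower bounds agree up to the factor $\omega_n$ whenever $r_n\ge(nh_n)^{-1/2}$. We make no optimality claim for the term $(nh_n)^{-1/2}$, which is the usual length for independent data. The known mean is used in both $\tilde f_n$ and $R_n$, and the results do not cover an unknown mean.
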